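# Near-Optimal Private Hypothesis Testing on Every Attribution Network

Claude

*Autonomous unpublished manuscript*

## Abstract

Fixed-graph differential privacy protects the contents of examples that belong to several users at once, while the attribution hypergraph is public. For $n$ i.i.d. binary examples, Arora and Zhang (2026) bounded the error of privately testing $\mathrm{Ber}(\frac12-\beta)$ against $\mathrm{Ber}(\frac12+\beta)$ in terms of network density. Their bounds can be polynomially far apart in the exponent, and they asked which network parameter governs the problem. We answer this question up to one logarithmic factor, for pure $\varepsilon$-privacy and $\beta\le0.4$. First, we introduce a parameter $\Phi$ based on the number of users needed to cover a subgaussian random sample of the examples. On every hypergraph, the optimal error satisfies
$$\tfrac14e^{-O(\Phi\log(n/\Phi))}\le\alpha^*\le5e^{-\Phi/3}.$$
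The loss does not depend on the number of users or on the hyperedge size, both of which may be exponential in $n$. Second, we construct regular networks with identical density profiles on which, up to logarithmic factors, every exponent between the two earlier bounds occurs. Finally, we extend the characterization to mean estimation on $[0,1]$. Our results are information-theoretic, and the mechanisms are not claimed to be efficient.

## 1 Introduction

A message or a jointly written document carries information about several people. Fixed-graph differential privacy [15] models such data by a public hypergraph with users as vertices and examples as hyperedges. A private mechanism must be insensitive to arbitrary changes in the examples of any one user.

Arora and Zhang [4] showed that a density profile $c_\gamma$ determines the error of mean estimation on worst-case data. For i.i.d. data they studied the problem of testing $\mathrm{Ber}(\frac12-\beta)$ against $\mathrm{Ber}(\frac12+\beta)$. Writing $c=c_1$, their Theorems 25 and 33 give
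$$\Omega\Big(e^{-60\varepsilon\beta\sqrt{n\log(n+1)/c}}\Big)\ \le\ \alpha^*\ \le\ \tfrac12e^{-\varepsilon\beta/(2c_\gamma)}+e^{-(1-\gamma)n\beta^2/2}.\tag{1}$$
The lower bound is nearly attained on clustered networks and fails to be attained on the star. Two questions remain:

- Which network parameter determines the optimal error? This is posed as an open problem in [4, Section 5].
- How far can either side of (1) be improved in terms of density alone?

**Contributions.** Throughout, $0<\beta\le0.4$, and $\alpha^*$ is the optimal error under pure $\varepsilon$-privacy.

1. **A Characterization on Every Network (Section 3).** We define the *subgaussian cover profile* of a hypergraph and an associated rate $\Phi$. The exponent of $\alpha^*$ equals $\Phi$ up to a factor $O(\log(n/\Phi))$ and an additive constant. No assumption is made on degrees, hyperedge sizes, or the number of users. The same parameter controls scalar mean estimation.
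2. **Every Intermediate Rate Occurs (Section 4).** For prime powers $q$ and $1\le s\le q$, we give a $q$-regular network with $n=q^2$ and $c_\gamma=1/q$ for all $\gamma$. At $\varepsilon=1$ and $\beta=q^{-1/2}$, the bounds (1) place the exponent between $\Omega(\sqrt q)$ and $\tilde O(q)$. We prove that it is $\tilde\Theta(q/\sqrt s)$. Thus neither bound can be improved by a polynomial factor at these parameters. We also show that the loss in our own characterization cannot be reduced below order $\sqrt{\log n}$.

**Technical Overview.** The proof has three main steps.

1. **Hardness yields a subgaussian sample.** If no accurate private test exists, the two hypotheses admit a partial coupling in which few users change their data. A sorting argument shows that this coupling can be taken to change only zeros into ones. The set of changed examples is then subgaussian.
2. **Subgaussian samples are hard to locate.** The converse is the main difficulty. Subgaussianity controls linear statistics, whereas a test may be any function. Because an indicator vector is nonnegative, we can bound all moments of the overlap of two independent samples. It follows that a weak noisy observation of a sample leaves its posterior spread out.
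3. **Logarithmically many samples simulate the other hypothesis.** We plant independent samples in Gaussian noise and reveal the examples in a carefully chosen order. At almost every example, enough posterior mass remains to raise its conditional mean to $\frac12+\beta$. The altered data therefore dominate an approximate draw from the second hypothesis. This suffices because an optimal test is monotone.

### 1.1 Related Work

The closest work is [4], which builds on the model of Ganesh et al. [15]. Its testing lower bound assigns each example to one user and applies the coupling method of [1] to the resulting groups. Remark 2 shows that any such assignment can lose a polynomial factor. With one example per user, Canonne et al. [10] characterize private simple hypothesis testing. Users with disjoint sets of examples are treated in [21, 12]. When the network is a complete graph, our problem is the testing version of node-private estimation of an Erdős–Rényi parameter, whose rate is determined up to logarithmic factors in [9, 24, 11]. These results concern particular networks. We do not sharpen their logarithmic factors.

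Overlap moments are a standard tool for detecting planted sets [3, 2]. Our bound on them uses dependent random choice, in the form called sifting by Kelley and Meka [19]. Related conditioning arguments for nonnegative vectors appear in [6]. Lemma 11 is an elementary version of the link between information and posterior means in Gaussian channels [16]. The sorting step is classical compression [20], and turning distance from a good set into a private mechanism follows [5, 17].

Subgaussian rounding is familiar from discrepancy theory [13]. In form, our theorem resembles the fractional expectation-threshold theorem [14], in which a simple necessary condition is sufficient up to a logarithm. Hua, Song and Tudose [18] recently proved that a centered subgaussian vector is, after scaling, a sum of three standard Gaussian vectors, and that two do not suffice in general. A coupling corresponds to two summands, and we do not use their theorem.

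## 2 Preliminaries and Problem Formulation

**Notation.** Let $\mathcal H=(V,E)$ be a hypergraph with $n=|E|\ge1$ nonempty hyperedges, which may repeat. Its maximum degree is $\Delta$ and its maximum hyperedge size is $r$. The density $c_\gamma$ of [4] is the minimum of $\max_v\deg_S(v)/|S|$ over nonempty $S\subseteq E$ with $|S|\ge(1-\gamma)n$. Norms are Euclidean and logarithms are natural.

For $D\subseteq E$, let $\mathbf 1_D$ be its indicator vector. Let $\tau(D)$ be the least number of users who *cover* $D$, meaning that every $e\in D$ contains one of them. We identify $x\in\{0,1\}^E$ with a subset of $E$, so $d(x,y)=\tau(x\triangle y)$ is the metric of [4].

**Definition 1 (Fixed-Graph DP [15]).** Two datasets are *adjacent* if a single user covers all examples on which they differ. A mechanism $\mathcal M$ is *$(\varepsilon,\delta)$-fixed-graph DP* if $\Pr[\mathcal M(x)\in S]\le e^\varepsilon\Pr[\mathcal M(y)\in S]+\delta$ for all adjacent $x,y$ and all measurable $S$.

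**Definition 2 (Testing Error).** Let $P=\mathrm{Ber}(\frac12-\beta)^E$ and $Q=\mathrm{Ber}(\frac12+\beta)^E$. A test is described by the probability $\psi(x)$ that it declares $Q$. Its error is $\max\{\mathbb E_P\psi,\ \mathbb E_Q(1-\psi)\}$. We write $\alpha^*$ for the least error of an $(\varepsilon,0)$-fixed-graph DP test.

We use the following standard facts.

- **Group privacy.** If $d(x,y)\le m$, a private test satisfies $\psi(y)\le e^{\varepsilon m}(\psi(x)+m\delta)$.
- **Hoeffding's lemma.** A vector $X$ of independent bits satisfies $\mathbb Ee^{\langle w,X-\mathbb EX\rangle}\le e^{\|w\|^2/8}$.
- **The Bretagnolle–Huber inequality.** Every test satisfies $\mathbb E_\mu\psi+\mathbb E_\nu(1-\psi)\ge\frac12e^{-\mathrm{KL}(\mu\|\nu)}$.

For $\beta\le0.4$, convexity and $\log9<2.4$ give
$$\log\frac{1+2\beta}{1-2\beta}\le6\beta,\qquad\text{hence}\qquad \mathrm{KL}\big(\mathrm{Ber}(\tfrac12-\beta)\,\|\,\mathrm{Ber}(\tfrac12+\beta)\big)\le12\beta^2.\tag{2}$$

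## 3 Fundamental Limits for Testing on Arbitrary Networks

Passing from $P$ to $Q$ requires changing a $2\beta$ fraction of the examples. Our parameter asks how few users can cover such a fraction if it must look random to every linear statistic.

**Definition 3 (Subgaussian Cover Profile).** For $\ell\ge0$, a random set $D\subseteq E$ is a *$(\beta,\ell)$-subgaussian sample* if
$$\mathbb E\exp\langle w,\mathbf 1_D-2\beta\mathbf 1\rangle\le\exp\big(\ell+\tfrac12\|w\|^2\big)\qquad\text{for all }w\in\mathbb R^E.\tag{3}$$
Let $t_\beta(\ell)$ be the least integer $t$ for which some such sample always satisfies $\tau(D)\le t$. The associated *rate* is
$$\Phi=\min_{\ell\ge0}\ \{\ell+\varepsilon\,t_\beta(\ell)\}.$$

The definition involves no datasets or mechanisms, and (3) is linear in the law of $D$. Independent sampling at rate $2\beta$ satisfies (3) with $\ell=0$, so the profile is finite. The minimum is attained by compactness. The empty set satisfies (3) exactly when $\ell\ge2\beta^2n$, so
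$$0<\Phi\le2\beta^2n.$$
For example, the star has $\Phi=\min\{2\beta^2n,\varepsilon\}$.

**Theorem 1 (Characterization of the Testing Error).** *There is an absolute constant $C$ such that for every hypergraph, every $0<\beta\le0.4$ and every $\varepsilon>0$,*
$$\tfrac14\exp\Big(-C\,\Phi\log\frac n\Phi\Big)\ \le\ \alpha^*\ \le\ 5\exp(-\Phi/3).$$

### 3.1 Error Lower Bounds

We prove the lower bound under conditions that are weaker than (3) and easier to verify in examples.

**Theorem 2 (Lower Bound from a Random Set).** *Let $0<\beta\le0.4$, $B\ge1$ and $\ell\ge0$. Suppose that a random set $D\subseteq E$ always has $\tau(D)\le t$, and that:*

*(a) at most $2\ell/\beta^2$ examples have $\Pr[e\in D]<\beta$;*

*(b) for all $F,W\subseteq E$ with $\Pr[W\subseteq D]>0$,*
$$\sum_{e\in F}\Pr[e\in D\mid W\subseteq D]^2\le B\Big(\beta^2|F|+\ell+\log\frac1{\Pr[W\subseteq D]}\Big).$$

*Then for every integer $K\ge2\cdot10^5B\log(1/\beta)$, the error $\alpha$ of every $(\varepsilon,\delta)$-fixed-graph DP test satisfies*
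$$\alpha+Kt\delta\ \ge\ \tfrac14\exp\Big(-\varepsilon Kt-36\ell-12\beta^2n\,e^{-K/(256B)}\Big).$$

*Proof sketch.* Take $K$ independent copies of $D$ and observe each in Gaussian noise at amplitude $\Theta(1/\sqrt K)$. Thresholding the summed noise gives $X\sim P$. Thresholding the summed observations gives $Y$ with $d(X,Y)\le Kt$. Condition (b) bounds the overlap of two copies. This provides an order of the examples in which almost all posterior inclusion probabilities have second moment $O(\beta^2)$. Their sum over the copies is therefore rarely small, and $Y$ dominates a vector whose law is close to $Q$. Appendix B gives the full proof and derives the lower bound of Theorem 1. □

### 3.2 Matching Upper Bounds

**Theorem 3 (A Private Statistic with Exponent $\Phi$).** *Under the assumptions of Theorem 1, there is a nondecreasing function $f:\{0,1\}^E\to[-\Phi/3,\Phi/3]$ such that $|f(x)-f(y)|\le\varepsilon\,d(x,y)$ and*
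$$P[f\ne-\Phi/3]\le4e^{-\Phi/3},\qquad Q[f\ne\Phi/3]\le4e^{-\Phi/3}.$$
*The test $\psi=1/(1+e^{-f})$ is $(\varepsilon,0)$-fixed-graph DP and has error at most $5e^{-\Phi/3}$.*

*Proof sketch.* Match as much of $P$ to $Q$ as possible within distance $t\approx2\Phi/(3\varepsilon)$, with a small penalty for each changed example. Optimal dual solutions are monotone, which forces every matched pair to satisfy $x\le y$. The set $y\setminus x$ is then a subgaussian sample, so the matched mass is at most $e^{-\Phi/3}$. The dual solution gives two likely sets at distance greater than $t$. See Appendix C.1. □

### 3.3 Mean Estimation

Let $R^*$ be the minimax squared error of $(\varepsilon,0)$-fixed-graph DP estimators of the mean, when the examples are i.i.d. from an unknown distribution on $[0,1]$. Write $\Phi(b)$ for the rate at separation $\beta=b$, and set
$$\mathcal R(a)=\sup_{0<b\le1/10}b^2e^{-a\Phi(b)}.$$

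**Corollary 4 (Scalar Mean Estimation).** *For every hypergraph and every $\varepsilon>0$, with absolute constants,*
$$\Omega\big(\mathcal R(C\log n)\big)\ \le\ R^*\ \le\ O\big(\mathcal R(1/24)\big).$$

The proof, in Appendix C.2, combines tests at all scales in the manner of Birgé [8], using the exponential mechanism [22].

## 4 Structured Networks and the Limits of Density

### 4.1 Explicit Bounds on the Rate

Particular choices of $w$ in (3) bound $\Phi$ from below, and so give accurate tests through Theorem 3.

**Proposition 5.** *Let $0<\beta\le0.4$ and $\varepsilon>0$.*

*(a) For every $\gamma\in[0,1)$, we have $\Phi\ge\min\{(1-\gamma)\beta^2n/2,\ \varepsilon\beta/c_\gamma\}$.*

*(b) If $\beta^2n\ge4$ and $|V|\ge2$, then*
$$\Phi\ge\min\Big\{\frac{\beta^2n}4,\ \frac{\varepsilon n}{20\Delta},\ \frac{\varepsilon\beta n}{\sqrt{8\Delta\log|V|}}\Big\}.$$

Part (a) recovers the upper bound in (1) up to constants. Since $c_0=\Delta/n$, it also bounds the loss $\log(n/\Phi)$ in Theorem 1 by $\log\max\{2/\beta^2,\Delta/(\varepsilon\beta)\}$, which does not involve $n$. The proof is in Appendix D.1.

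### 4.2 Every Intermediate Rate Occurs

Let $q$ be a prime power and let $1\le s\le q$. The *polynomial network* $\mathcal H_{q,s}$ has one example for each point of $\mathbb F_q^2$ and one user for each polynomial of degree less than $s$. A user owns the points on its graph. This is the Nisan–Wigderson design [23]. It is regular and uniform, with
$$n=q^2,\qquad \Delta=q,\qquad |V|=q^s,\qquad r=q^{s-1}.$$
The $q$ constant polynomials cover all examples, so $c_\gamma=1/q$ for every $\gamma$ and $s$.

**Theorem 6 (Polynomial Networks).** *Let $0<\beta\le0.4$ and $\varepsilon>0$, and put*
$$\Lambda=\min\Big\{\beta^2q^2,\ \frac{\varepsilon\beta q^{3/2}}{\sqrt s},\ \varepsilon q\Big\}.$$
*On $\mathcal H_{q,s}$, with absolute constants,*
$$\Omega\big(e^{-O(\Lambda\log q)}\big)\ \le\ \alpha^*\ \le\ O\big(e^{-\Omega(\Lambda/\sqrt{\log q})}\big).$$

*Proof sketch.* The upper bound follows from Proposition 5(b). For the lower bound, take the union of the graphs of independent random polynomials and keep each point with probability $\sqrt{s/q}$. The values of a random polynomial are $s$-wise independent, which yields condition (b) of Theorem 2. See Appendix D.2. □

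At $\varepsilon=1$ and $\beta=q^{-1/2}$, the bounds compare as follows for large $q$.

| Result | Bound on $\log(1/\alpha^*)$ for $\mathcal H_{q,s}$ |
|---|---|
| Test of [4, Theorem 33] | $\Omega(\sqrt q)$ |
| Lower bound of [4, Theorem 25] | $\tilde O(q)$ |
| Theorem 6 | $\tilde\Theta(q/\sqrt s)$ |

**Remark 1 (Density and size parameters do not suffice).** Replace every user of $\mathcal H_{q,1}$ by $q^{q-1}$ identical users. This does not change adjacency. The resulting network has the same $n$, $|V|$, $r$, $\Delta$ and profile $c_\gamma$ as $\mathcal H_{q,q}$. At the parameters above, their exponents differ by a factor $\tilde\Theta(n^{1/4})$.

**Remark 2 (Grouping by a single owner does not suffice).** Assign each example of $\mathcal H_{q,s}$ to one of its users, in any way. The resulting network has degree at most $q$ and at most $n$ nonisolated users. By Proposition 5(b), it admits a test with exponent $\tilde\Omega(q)$ at the parameters above. A lower bound that uses only these groups therefore misses the true exponent by a factor $\sqrt s$, up to logarithms of $q$.

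### 4.3 The Logarithmic Factor

**Proposition 7 (Some Loss Is Necessary).** *There is a sequence of clustered networks with $n\to\infty$, together with parameters $\beta\le0.4$ and $\varepsilon\le1$, for which $\Phi\to\infty$ and $\log(1/\alpha^*)=\Omega(\Phi\sqrt{\log n})$.*

The proof is in Appendix D.3.

## 5 Conclusion

For $\beta\le0.4$ and pure privacy, the subgaussian cover profile determines the exponent of i.i.d. testing on every attribution network, up to a logarithmic factor. Density cannot play this role, since regular networks with one density profile realize the whole range between the earlier bounds.

Several questions remain. The worst-case loss in Theorem 1 lies between $\sqrt{\log n}$ and $\log n$, and a finer parameter might remove it. Our test comes from a linear program of exponential size, and we give no efficient method for computing $\Phi$. Our proofs also rely on monotonicity, so high-dimensional estimation would need a further idea.

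---

# Supplementary Material

Appendix A proves two elementary lemmas. Appendices B and C prove the lower and upper bounds of Section 3. Appendix D proves the results of Section 4.

## A Conditioning and Sorting

**Lemma 8 (Conditioning).** *Suppose that a random vector $R$ satisfies $\mathbb Ee^{\langle w,R\rangle}\le e^{\ell+\|w\|^2/2}$ for all $w$. Then every event $\mathcal A$ of positive probability satisfies*
$$\|\mathbb E[R\mid\mathcal A]\|^2\le2\ell+2\log\frac1{\Pr[\mathcal A]}.$$

*Proof.* Take $w=\mathbb E[R\mid\mathcal A]$. Jensen's inequality gives $\Pr[\mathcal A]\,e^{\|w\|^2}\le\mathbb Ee^{\langle w,R\rangle}\le e^{\ell+\|w\|^2/2}$. □

Write $x^{e\to i}$ for $x$ with coordinate $e$ set to $i$. For $\phi:\{0,1\}^E\to\mathbb R$, define $S_e\phi(x)$ to be the smaller of $\phi(x^{e\to0})$ and $\phi(x^{e\to1})$ if $x_e=0$, and the larger if $x_e=1$.

**Lemma 9 (Sorting).**

*(i) If $S_e\phi\ne\phi$, then $\mathbb E_PS_e\phi<\mathbb E_P\phi$ and $\mathbb E_QS_e\phi>\mathbb E_Q\phi$.*

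*(ii) Let $\Gamma_D(z)\in\mathbb R\cup\{\infty\}$ be nondecreasing in both $D\subseteq E$ and $z\in\mathbb R$. If $\phi(x)\le\Gamma_{x\triangle y}(\phi'(y))$ for all $x,y$, then the same holds for $S_e\phi$ and $S_e\phi'$.*

*Proof.* Part (i) holds because $P(x^{e\to0})>P(x^{e\to1})$, while the reverse inequality holds for $Q$.

For (ii), suppose first that $x_e\ne y_e$. We have $S_e\phi(x)=\phi(x')$ and $S_e\phi'(y)=\phi'(y')$ for some $x',y'$ that agree with $x,y$ outside $e$. Since $x'\triangle y'\subseteq x\triangle y$, the claim follows.

If $x_e=y_e=1$, choose $i$ to maximize $\phi(x^{e\to i})$. If $x_e=y_e=0$, choose $i$ to minimize $\phi'(y^{e\to i})$. In both cases,
$$S_e\phi(x)\le\phi(x^{e\to i})\le\Gamma_{x\triangle y}\big(\phi'(y^{e\to i})\big)\le\Gamma_{x\triangle y}\big(S_e\phi'(y)\big).\qquad\square$$

## B Detailed Proofs for the Lower Bound

In Appendices B.1 to B.3, the set $D$ satisfies the hypotheses of Theorem 2. We write $L=\log(1/\beta)$ and $M_F=\beta^2|F|+\ell$.

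### B.1 Overlap of Two Independent Copies

**Lemma 10.** *Let $D'$ be an independent copy of $D$. For every $F\subseteq E$ and $0\le\lambda\le1/(4BL)$,*
$$\mathbb E\,e^{\lambda|D\cap D'\cap F|}\le e^{4B\lambda M_F}.$$

*Proof.* Write $M=M_F$ and $m_j=\mathbb E|D\cap D'\cap F|^j$. For a tuple $\mathbf e\in F^j$, let $\mathcal A_{\mathbf e}$ be the event that all its entries lie in $D$. Expanding the power and using independence gives
$$m_j=\sum_{\mathbf e\in F^j}\Pr[\mathcal A_{\mathbf e}]^2,\qquad m_{j+1}=\sum_{\mathbf e\in F^j}\Pr[\mathcal A_{\mathbf e}]^2\sum_{e\in F}\Pr[e\in D\mid\mathcal A_{\mathbf e}]^2,$$
where tuples of probability zero are omitted.

We split the second sum in two. By (b), the tuples with $\Pr[\mathcal A_{\mathbf e}]\ge\beta^{2j}$ contribute at most $B(M+2jL)m_j$. Other tuples exist only when $j\ge1$, and they contribute at most
$$|F|^{j+1}\beta^{4j}\le(\beta^2|F|)^{j+1}\le M^{j+1}.$$
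Hence $m_{j+1}\le B(M+2jL)m_j+M^{j+1}$.

Put $b_j=\prod_{i=0}^{j-1}2B(M+iL)$, so that $b_0=m_0=1$ and $b_j\ge M^j$. If $m_j\le b_j$, then
$$m_{j+1}\le\big(B(M+2jL)+M\big)b_j\le b_{j+1}.$$
Thus $m_j\le b_j$ for all $j$. Set $z=2BL\lambda\le\frac12$. The binomial series gives
$$\sum_{j\ge0}\frac{\lambda^jm_j}{j!}\le\sum_{j\ge0}\frac{z^j}{j!}\prod_{i=0}^{j-1}\Big(\frac ML+i\Big)=(1-z)^{-M/L}\le e^{2zM/L}=e^{4B\lambda M}.\qquad\square$$

### B.2 Posterior Inclusion Probabilities

Let $Z=G+\eta\mathbf 1_D$, where $G$ is an independent standard Gaussian vector and $0<\eta^2\le1/(8BL)$. Write $Z_F$ for its restriction to $F$.

**Lemma 11.** *For every $F\subseteq E$,*
$$\sum_{e\in F}\mathbb E\big[\Pr[e\in D\mid Z_F]^2\big]\le16BM_F.$$

*Proof.* Let $Z'=G'+\eta\mathbf 1_D$ be a second observation of the same set with fresh noise. Let $J$ be the KL divergence of the law of $(Z_F,Z'_F)$ from the standard Gaussian law. The corresponding density ratio is
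$$(z,z')\mapsto\mathbb E_D\exp\Big(\eta\sum_{e\in D\cap F}(z_e+z'_e)-\eta^2|D\cap F|\Big).$$
Its second moment under the Gaussian law is $\mathbb Ee^{2\eta^2|D\cap D'\cap F|}$. By Jensen's inequality, $J$ is at most the logarithm of this second moment. Lemma 10 gives $J\le8B\eta^2M_F$.

By the chain rule, $J$ is at least the expected divergence from the standard Gaussian of the law of $Z'_F$ given $Z_F$. A law with mean $\mu$ has divergence at least $\|\mu\|^2/2$ from the standard Gaussian. Since $\mathbb E[Z'_e\mid Z_F]=\eta\Pr[e\in D\mid Z_F]$, we get
$$J\ge\frac{\eta^2}2\sum_{e\in F}\mathbb E\big[\Pr[e\in D\mid Z_F]^2\big].\qquad\square$$

**Lemma 12 (Ordering the Examples).** *There are a deterministic order $\prec$ on $E$ and a set $E_0$ with $|E_0|\le3\ell/\beta^2$ such that, for every $e\notin E_0$, the variable $p_e=\Pr[e\in D\mid Z_{e'}:e'\prec e]$ satisfies*
$$\mathbb Ep_e\ge\beta,\qquad\mathbb Ep_e^2\le32B\beta^2.$$

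*Proof.* Start with $F=E$. While $\beta^2|F|>\ell$, we have $M_F\le2\beta^2|F|$, so Lemma 11 provides $e\in F$ with $\mathbb E[\Pr[e\in D\mid Z_F]^2]\le32B\beta^2$. Place $e$ last among the elements of $F$, and remove it from $F$. Its predecessors form a subset of the set just considered, so Jensen's inequality gives $\mathbb Ep_e^2\le32B\beta^2$.

At most $\ell/\beta^2$ examples remain, and we place them first in any order. Let $E_0$ consist of these examples and the exceptions in (a). Outside $E_0$ we have $\mathbb Ep_e=\Pr[e\in D]\ge\beta$. □

### B.3 Proof of Theorem 2

**Reduction to a monotone test.** A test is $(\varepsilon,\delta)$-private exactly when $\psi(x)\le\Gamma_{x\triangle y}(\psi(y))$ for all $x,y$, where
$$\Gamma_W(z)=\begin{cases}\min\{e^\varepsilon z+\delta,\ 1-e^{-\varepsilon}(1-z-\delta)\}&\text{if }\tau(W)\le1,\\ \infty&\text{otherwise.}\end{cases}$$
By Lemma 9(ii), sorting preserves privacy. Let $\psi$ minimize $\mathbb E_P\psi+\mathbb E_Q(1-\psi)$ over the compact set of private tests. This minimum is at most $2\alpha$. By Lemma 9(i), $S_e\psi=\psi$ for every $e$, so $\psi$ is nondecreasing.

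**Two nearby datasets.** Set $\eta=144/\sqrt K$. The assumption on $K$ gives $\eta^2\le1/(8BL)$. Let $(D^j,G^j,Z^j)$, for $j=1,\dots,K$, be independent copies of $(D,G,Z)$. Let $p_e^j$ be their posteriors in the order of Lemma 12.

Choose $z_0$ so that a standard normal variable $g$ has $\Pr[g\le z_0]=\frac12+\beta$. Define
$$X_e=\mathbf 1\Big\{K^{-1/2}\sum_jG^j_e>z_0\Big\},\qquad Y_e=\mathbf 1\Big\{K^{-1/2}\sum_jZ^j_e>z_0\Big\}.$$
Then $X\sim P$. The two datasets agree outside $\bigcup_jD^j$, so $d(X,Y)\le Kt$.

**Most examples retain posterior mass.** Call $e$ *good* if $\sum_jp_e^j\ge K\beta/2$. For $e\notin E_0$ and $u\ge0$, Lemma 12 and the inequality $e^{-z}\le1-z+z^2/2$ for $z\ge0$ give
$$\mathbb Ee^{-up_e}\le\exp(-u\beta+16Bu^2\beta^2).$$
The variables $p_e^1,\dots,p_e^K$ are independent. Markov's inequality with $u=1/(64B\beta)$ yields
$$\Pr[e\text{ is not good}]\le\exp\big(K(-u\beta/2+16Bu^2\beta^2)\big)=e^{-K/(256B)}.\tag{4}$$

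**Good examples have large conditional mean.** Let $U_e$ be independent uniform variables on $[0,1]$. Let $\mathcal F_e$ be generated by all $Z^j_{e'}$ and $U_{e'}$ with $e'\prec e$. Whether $e$ is good is determined by $\mathcal F_e$. Put $\zeta_e=\Pr[Y_e=1\mid\mathcal F_e]$.

We have $K^{-1/2}\sum_jZ_e^j=g+144N_e/K$, where $N_e=|\{j:e\in D^j\}|$. Given $\mathcal F_e$, the variable $g$ is standard normal and independent of $N_e$, and $N_e$ is a sum of independent $\mathrm{Ber}(p^j_e)$ variables.

Since $\beta\le0.4$, we have $0<z_0<1.3$, so the normal density at $z_0$ exceeds $1/6$. Log-concavity of the normal distribution function then gives
$$\Pr[g\le z_0-z]\le(\tfrac12+\beta)e^{-z/6}\qquad(z\ge0).$$
Using $1-e^{-z}\ge z/2$ on $[0,1]$, we obtain
$$1-\zeta_e\le(\tfrac12+\beta)\,\mathbb E\big[e^{-24N_e/K}\mid\mathcal F_e\big]\le(\tfrac12+\beta)\exp\Big(-\frac{12}K\sum_jp_e^j\Big).$$
Thus $\zeta_e\ge\frac12-\beta$ always. If $e$ is good, then (2) gives $1-\zeta_e\le(\frac12+\beta)e^{-6\beta}\le\frac12-\beta$, so $\zeta_e\ge\frac12+\beta$.

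**Comparison with $Q$.** Define
$$\bar\zeta_e=\min\{\zeta_e,\tfrac12+\beta\},\qquad Y'_e=Y_e\cdot\mathbf 1\{U_e\le\bar\zeta_e/\zeta_e\}.$$
Then $Y'\le Y$ and $\Pr[Y'_e=1\mid\mathcal F_e]=\bar\zeta_e$. This probability lies in $[\frac12-\beta,\frac12+\beta]$, and it equals $\frac12+\beta$ when $e$ is good.

The earlier coordinates of $Y'$ are $\mathcal F_e$-measurable. The chain rule and convexity of KL divergence, followed by (2) and (4), give
$$\begin{aligned}\mathrm{KL}(\mathrm{law}(Y')\,\|\,Q)&\le\sum_e\mathbb E\,\mathrm{KL}\big(\mathrm{Ber}(\bar\zeta_e)\,\|\,\mathrm{Ber}(\tfrac12+\beta)\big)\\&\le12\beta^2\big(|E_0|+ne^{-K/(256B)}\big)\\&\le36\ell+12\beta^2ne^{-K/(256B)}.\end{aligned}\tag{5}$$

**Completing the proof.** Monotonicity and group privacy give
$$\mathbb E\psi(Y')\le\mathbb E\psi(Y)\le e^{\varepsilon Kt}(\mathbb E_P\psi+Kt\delta).$$
By the Bretagnolle–Huber inequality,
$$\tfrac12e^{-\mathrm{KL}(\mathrm{law}(Y')\|Q)}\le\mathbb E\psi(Y')+\mathbb E_Q(1-\psi)\le e^{\varepsilon Kt}(2\alpha+Kt\delta).$$
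Substituting (5) proves the theorem. □

### B.4 Proof of the Lower Bound in Theorem 1

Let $D,\ell,t$ attain $\Phi=\ell+\varepsilon t$, and apply Lemma 8 to $R=\mathbf 1_D-2\beta\mathbf 1$. Taking $\mathcal A$ to be the whole space gives $\sum_e(\Pr[e\in D]-2\beta)^2\le2\ell$, which implies (a). For a general event $\mathcal A$,
$$\sum_{e\in F}\Pr[e\in D\mid\mathcal A]^2\le8\beta^2|F|+2\|\mathbb E[R\mid\mathcal A]\|^2\le8\beta^2|F|+4\ell+4\log\frac1{\Pr[\mathcal A]}.$$
Hence (b) holds with $B=8$.

Since $n/\Phi\ge1/(2\beta^2)\ge1/\beta\ge2.5$, we may apply Theorem 2 with $\delta=0$ and $K=\lceil1.6\cdot10^6\log(n/\Phi)\rceil$. Then $12\beta^2ne^{-K/2048}\le2\Phi$. The exponent in Theorem 2 is therefore at most $\varepsilon Kt+36\ell+2\Phi=O(\Phi\log(n/\Phi))$. □

## C Detailed Proofs for the Upper Bounds

### C.1 Proof of Theorem 3

**A transport program.** Put $t=\lfloor2\Phi/(3\varepsilon)\rfloor$ and
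$$g(W)=\Big(1-\frac{|W|}{2n}\Big)\mathbf 1\{\tau(W)\le t\}.$$
The function $g$ is nonincreasing in $W$, and its nonzero values lie in $[\frac12,1]$.

Maximize $\sum_{x,y}\pi(x,y)g(x\triangle y)$ over $\pi\ge0$ supported on pairs with $d(x,y)\le t$, subject to $\sum_y\pi(x,y)\le P(x)$ and $\sum_x\pi(x,y)\le Q(y)$. Let $\pi$ be optimal, with value $\nu$ and total mass $|\pi|$. Diagonal pairs are allowed, so $0<\nu\le|\pi|\le1$.

The dual program minimizes $\mathbb E_P\phi_1+\mathbb E_Q\phi_2$ over $\phi_1,\phi_2\ge0$, subject to
$$\phi_1(x)+\phi_2(y)\ge g(x\triangle y)\qquad\text{for all }x,y.$$
Let $(\phi_1,\phi_2)$ be optimal. Lemma 9(ii), with $\phi=-\phi_2$, $\phi'=\phi_1$ and $\Gamma_W(z)=z-g(W)$, shows that sorting preserves feasibility. By Lemma 9(i) and optimality, $\phi_1$ is nondecreasing and $\phi_2$ is nonincreasing.

**Matched pairs are ordered.** Suppose that $\pi(x,y)>0$ and $x\not\le y$. Then $y'=x\cup y$ satisfies $x\triangle y'\subsetneq x\triangle y$. Complementary slackness gives
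$$\phi_1(x)+\phi_2(y')\le\phi_1(x)+\phi_2(y)=g(x\triangle y)<g(x\triangle y'),$$
which contradicts feasibility. Hence $x\le y$ throughout the support of $\pi$.

**The matched mass is small.** Draw $(x,y)$ from $\pi/|\pi|$ and set $D=y\setminus x$. Then $\tau(D)\le t$ and
$$\mathbf 1_D-2\beta\mathbf 1=\big(y-(\tfrac12+\beta)\mathbf 1\big)-\big(x-(\tfrac12-\beta)\mathbf 1\big).$$
The Cauchy–Schwarz inequality, the marginal constraints and Hoeffding's lemma give
$$\mathbb Ee^{\langle w,\mathbf 1_D-2\beta\mathbf 1\rangle}\le\frac1{|\pi|}\Big(\mathbb E_Qe^{2\langle w,y-(\frac12+\beta)\mathbf 1\rangle}\ \mathbb E_Pe^{-2\langle w,x-(\frac12-\beta)\mathbf 1\rangle}\Big)^{1/2}\le\frac{e^{\|w\|^2/2}}{|\pi|}.$$
Therefore $\Phi\le\log(1/|\pi|)+\varepsilon t$, and so $\nu\le|\pi|\le e^{-\Phi/3}$.

**The statistic.** Let $A_i=\{\phi_i<\frac14\}$. By Markov's inequality, $P(A_1^c)$ and $Q(A_2^c)$ are at most $4\nu$. Dual feasibility gives $d(x,y)\ge t+1>2\Phi/(3\varepsilon)$ for all $x\in A_1$ and $y\in A_2$. With the convention $d(x,\emptyset)=\infty$, define
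$$f(x)=\min\{\varepsilon\,d(x,A_1),\ 2\Phi/3\}-\Phi/3.$$
This function is $\varepsilon$-Lipschitz. It equals $-\Phi/3$ on $A_1$ and $\Phi/3$ on $A_2$. Since $A_1$ is closed under taking subsets, $d(x,A_1)=\min_{z\in A_1}\tau(x\setminus z)$, which is nondecreasing in $x$.

For $\psi=1/(1+e^{-f})$, both $\log\psi$ and $\log(1-\psi)$ are $1$-Lipschitz functions of $f$. The test is therefore private. Each of its two errors is at most $4e^{-\Phi/3}+e^{-\Phi/3}$. This also completes the proof of Theorem 1. □

### C.2 Proof of Corollary 4

**Lower bound.** Thresholding an estimator at $\frac12$ gives a test at separation $b$. By Markov's inequality, $R^*\ge b^2\alpha^*$ at that separation. Apply Theorem 1 and the inequality $\Phi\log(n/\Phi)\le\Phi\log n+1$.

**The estimator.** Let $h=\mathcal R(1/24)^{1/2}\in(0,\frac1{10}]$, so that $e^{-\Phi(b)/6}\le(h/b)^8$ for all $b\le\frac1{10}$. Call $b$ a *scale* if $b=2^{-i}/10\ge h$ for some integer $i\ge0$. Let $f_b$ be the statistic of Theorem 3 at separation $b$. That theorem and monotonicity show that i.i.d. bits $\xi$ satisfy
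$$\begin{aligned}\mathbb Ee^{f_b(\xi)/2}&\le5(h/b)^8&&\text{if their mean is at most }\tfrac12-b,\\ \mathbb Ee^{-f_b(\xi)/2}&\le5(h/b)^8&&\text{if their mean is at least }\tfrac12+b.\end{aligned}\tag{6}$$

Draw independent uniform variables $U_e$ on $[0,1]$. For each $\theta\in h\mathbb Z\cap[0,1]$, each scale $b$ and each sign, set
$$\xi_e^{\theta,b,\pm}=\mathbf 1\Big\{U_e\le\frac12+\frac{\pm(x_e-\theta)-4b}3\Big\},\qquad\sigma(\theta)=\max\Big\{0,\ \max_{b,\pm}f_b(\xi^{\theta,b,\pm})\Big\}.$$
All thresholds lie in $[0,1]$. Output $\hat\theta=\theta$ with probability proportional to $e^{-\sigma(\theta)/4}$. For fixed $U$, every score has sensitivity at most $\varepsilon$, so the output is private.

**Error.** Let $\mu$ be the true mean and let $\theta_0$ be a grid point within $h$ of it. All bits associated with $\theta_0$ at scale $b$ have mean at most $\frac12-b$. By (6),
$$\mathbb Ee^{\sigma(\theta_0)/2}\le1+10\sum_b(h/b)^8\le12.$$

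If $|\theta-\mu|\ge14h$, there is a scale $b$ with $7b\le|\theta-\mu|<14b$. For one of the two signs, the corresponding bits have mean at least $\frac12+b$. Hence $\mathbb Ee^{-\sigma(\theta)/2}\le5(h/b)^8$. By the Cauchy–Schwarz inequality,
$$\Pr[\hat\theta=\theta]\le\mathbb Ee^{(\sigma(\theta_0)-\sigma(\theta))/4}\le\sqrt{60}\,(h/b)^4=O\big(h^4/|\theta-\mu|^4\big).$$
Summing over the grid gives $\mathbb E(\hat\theta-\mu)^2=O(h^2)$. □

## D Detailed Proofs for Structured Networks

### D.1 Proof of Proposition 5

Let $D,\ell,t$ attain $\Phi=\ell+\varepsilon t$.

**Part (a).** Choose $S\subseteq E$ of size $m\ge(1-\gamma)n$ and maximum degree $c_\gamma m$. Then $|D\cap S|\le tc_\gamma m$. Taking $w=-\beta\mathbf 1_S$ in (3) gives
$$\ell\ge\tfrac32\beta^2m-\beta tc_\gamma m.$$
Hence $t\ge\beta/c_\gamma$ or $\ell\ge\beta^2m/2$.

**Part (b).** We may assume that $\ell\le\beta^2n/4$. Markov's inequality and (3), with $w=-\beta\mathbf 1$, give
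$$\Pr[|D|<\beta n]\le e^{\ell-\beta^2n/2}\le e^{-1}.$$
In particular, $t\ge1$. For some fixed sequence of $t$ users, the event $\mathcal A$ that they cover $D$ and that $|D|\ge\beta n$ has probability at least $|V|^{-t}/2$.

The vector $\mathbb E[\mathbf 1_D\mid\mathcal A]$ has at most $t\Delta$ nonzero entries, and they sum to at least $\beta n$. By the Cauchy–Schwarz inequality and Lemma 8,
$$\frac{\beta^2n^2}{t\Delta}\le\|\mathbb E[\mathbf 1_D\mid\mathcal A]\|^2\le8\beta^2n+4(\ell+1+t\log|V|)\le10\beta^2n+4t\log|V|.$$
Hence $t\ge n/(20\Delta)$ or $t\ge\beta n/\sqrt{8\Delta\log|V|}$. □

### D.2 Proof of Theorem 6

If $\beta^2q^2\ge4$, the upper bound follows from Proposition 5(b) and Theorem 3, since $\log|V|=s\log q$. Otherwise $\Lambda<4$ and the upper bound is trivial.

For the lower bound, put $\rho=\sqrt{s/q}$, so that the middle term of $\Lambda$ is $\varepsilon\beta q/\rho$. The Bretagnolle–Huber inequality and (2) give $\alpha^*\ge\frac14e^{-12\beta^2q^2}$. Since $q$ users cover $E$, group privacy gives $1-\alpha^*\le e^{\varepsilon q}\alpha^*$, so $\alpha^*\ge\frac12e^{-\varepsilon q}$. These two bounds suffice if $\beta<1/q$ or $\beta>\rho/8$. It remains to prove the bound corresponding to the middle term when $1/q\le\beta\le\rho/8$.

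**Construction.** Let $t=\lceil2\beta q/\rho\rceil$ and $\mu=t/q$. Then $2\beta\le\rho\mu\le3\beta$ and $\mu\le1$. Draw independent uniform polynomials $f_1,\dots,f_t$ of degree less than $s$, and let $S$ be the union of their graphs. Form $D$ by keeping each point of $S$ independently with probability $\rho$. Then $\tau(D)\le t$, and every example satisfies
$$\Pr[e\in D]\ge\rho(1-e^{-\mu})\ge\rho\mu/2\ge\beta.$$
Thus condition (a) of Theorem 2 holds with $\ell=0$.

**The effect of conditioning on $S$.** Let $\mathcal A$ be an event of probability $e^{-u}$. Conditioning on $\mathcal A$ changes the law of $(f_1,\dots,f_t)$ by at most $u$ in KL divergence. For every $s$-element set $I\subseteq\mathbb F_q$, the values $f_i(a)$ with $i\le t$ and $a\in I$ are independent and uniform. Divergence from a product measure is at least the sum of the marginal divergences, so
$$\sum_{i\le t}\sum_{a\in I}\mathrm{KL}\big(\mathrm{law}(f_i(a)\mid\mathcal A)\,\|\,\mathrm{Unif}(\mathbb F_q)\big)\le u.$$
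Averaging over $I$ bounds the same sum over all $a\in\mathbb F_q$ by $u/\rho^2$.

Let $\pi_{i,e}$ be the conditional probability that $e$ lies on the graph of $f_i$, and put
$$h_e=\sum_i\big(\sqrt{\pi_{i,e}}-q^{-1/2}\big)^2.$$
The inequality $\mathrm{KL}(p\|p')\ge\sum_k(\sqrt{p_k}-\sqrt{p'_k})^2$ gives $\sum_eh_e\le u/\rho^2$. Moreover, $\Pr[e\in S\mid\mathcal A]\le\sum_i\pi_{i,e}\le2\mu+2h_e$. Since a probability is at most one,
$$\Pr[e\in S\mid\mathcal A]^2\le\big(2\mu+\min\{1,2h_e\}\big)^2\le8\mu^2+4h_e.$$

**The effect of conditioning on $D$.** Given $S$, Hoeffding's lemma applies to $R=\mathbf 1_D-\rho\mathbf 1_S$. Lemma 8 therefore gives $\|\mathbb E[R\mid\mathcal A]\|^2\le2u$. For every $F\subseteq E$,
$$\sum_{e\in F}\Pr[e\in D\mid\mathcal A]^2\le2\rho^2\Big(8\mu^2|F|+\frac{4u}{\rho^2}\Big)+4u\le144\beta^2|F|+12u.$$
Thus condition (b) holds with $B=144$ and $\ell=0$.

Since $\beta\ge1/q$, we may apply Theorem 2 with $K=\lceil2\cdot10^5B\log q\rceil$. The last term of its exponent is at most one. Hence
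$$\alpha^*\ge\tfrac14e^{-1-\varepsilon Kt},\qquad\text{where}\qquad\varepsilon Kt=O\big((\varepsilon\beta q/\rho)\log q\big).\qquad\square$$

### D.3 Proof of Proposition 7

Take $m$ users who own disjoint groups of $m$ examples each, so that $n=m^2$. For large $m$, set
$$\kappa=m^{-1/4},\qquad\rho=\sqrt{\log(1/\kappa)/m},\qquad\beta=\kappa\rho/2,\qquad\varepsilon=\beta\sqrt m.$$

**The testing exponent.** Theorem 26 of [4] applies to $k$ disjoint groups of size $m$ when $C_1/m\le\beta\le C_2/\sqrt m$, for absolute constants $C_1,C_2$. It gives error $O(e^{-\Omega(\varepsilon\beta\sqrt{nk})}+e^{-\Omega(\beta^2n)})$. Our parameters meet its hypothesis with $k=m$, so
$$\log(1/\alpha^*)=\Omega(\beta^2m^2)=\Omega(\sqrt m\log m).$$
Theorem 1 then implies $\Phi\to\infty$.

**A subgaussian sample.** Select each group independently with probability $\kappa$. Include each example of a selected group in $D$ independently with probability $\rho$.

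The Kearns–Saul inequality, proved in [7], states that $\xi\sim\mathrm{Ber}(\kappa)$ satisfies
$$\log\mathbb Ee^{z(\xi-\kappa)}\le\frac{(1-2\kappa)z^2}{4\log((1-\kappa)/\kappa)}.$$
For small $\kappa$, the right side is at most $z^2/(4\log(1/\kappa))$. We apply this to each group $G$ with $z=\rho\sum_{e\in G}w_e$, which satisfies $z^2\le\log(1/\kappa)\sum_{e\in G}w_e^2$. Together with Hoeffding's lemma for the sampling inside the groups, this gives
$$\log\mathbb Ee^{\langle w,\mathbf 1_D-2\beta\mathbf 1\rangle}\le\tfrac18\|w\|^2+\tfrac14\|w\|^2.$$

With probability at least $\frac12$, at most $2\kappa m$ groups are selected. Conditioning on this event yields a $(\beta,\log2)$-subgaussian sample covered by at most $2\kappa m$ users. Therefore
$$\Phi\le\log2+2\varepsilon\kappa m=O(\sqrt{m\log m}),$$
and $\log(1/\alpha^*)=\Omega(\Phi\sqrt{\log n})$. □
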